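\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\topk}{\textsc{Top-K}}

\title{The optimal competitive ratio of the top-$K$ ranking problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of finding the best $K$ of $n$ items from $r$ noisy comparisons of every pair, when the noise is only assumed to be strongly stochastically transitive (SST). The competitive ratio of an algorithm is the largest factor by which its sample complexity on an instance exceeds that of the best algorithm for that instance. For failure probability $1/4$, Chen, Gopi, Mao and Schneider placed the optimal ratio between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n\log n)$. We show that it is $\Theta(\sqrt n)$. More generally, for every $n$, every $K$ and every failure probability $\delta\le1/4$, the optimal ratio is $\Theta(1+\sqrt{n/\log(1/\delta)})$, and a linear time algorithm attains it. When the comparison probabilities are bounded away from $0$ and $1$, we also find the leading constant for each fixed $\delta$. At $\delta=1/4$ the ratio is then $(1.558\ldots+o(1))\sqrt n$.
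\end{abstract}

\tableofcontents

\section{Introduction}

Search engines, crowdsourcing platforms and tournaments all use noisy pairwise comparisons to pick out a few good items from many. In the basic model, $n$ items have a hidden order, each pair is compared $r$ times, and we must name the best $K$ items. The strong stochastic transitivity (SST) model makes a single assumption about the noise: against any given opponent, a better item wins at least as often as a worse one. The Bradley--Terry--Luce (BTL) and Thurstone models are special cases.

SST instances vary widely in difficulty. Chen, Gopi, Mao and Schneider \cite{CGMS} therefore proposed measuring an algorithm against the best algorithm for the instance at hand. This benchmark, which we call the \emph{oracle}, knows the matrix of comparison probabilities but not which item has which rank. They gave an algorithm that needs $O(\sqrt n\log n)$ times as many samples as the oracle to succeed with probability $3/4$, and proved that a factor $\Omega(\sqrt n/\log n)$ is unavoidable.

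In this paper we determine the optimal factor up to absolute constants, for every $K$ and at every confidence level. At failure probability $\delta$ it is $\Theta(1+\sqrt{n/\log(1/\delta)})$. Thus neither logarithm is needed. Moreover, the value of knowing the matrix falls as the required confidence rises, and for $\delta=e^{-\Omega(n)}$ one algorithm is within a constant factor of the oracle on every instance. For probabilities bounded away from $0$ and $1$, we obtain the exact leading constant as well.

The main difficulty is the union bound over pairs of items, which costs a power of $\log n$ if applied directly. To avoid it, we prove lower bounds for the oracle that involve all the items near rank $K$, and we design algorithms that pay for those items only when the oracle does.

\subsection{Related Work}

The closest work is \cite{CGMS}, whose bounds are, to our knowledge, the best previously known for this problem. We use several of its ideas. These are the two-row \emph{domination} problem, the reduction of top-$K$ to selection in a tournament, the observation that the sign of one coordinate has an advantage at least proportional to its information, and the embedding of a sparse random perturbation in an SST matrix with distinct columns. That paper also shows that a sum of cubes is $O(\sqrt n)$-competitive for domination with probabilities bounded away from $0$ and $1$.

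Shah and Wainwright \cite{SW} proved that counting wins is minimax optimal for top-$K$ recovery in terms of the gap between row sums. Chen, Gao and Zhang \cite{CGZ} found the exact recovery threshold in the BTL model. Instance-dependent bounds in active settings, where the algorithm chooses its queries, appear in \cite{CLM,SVC,GR}. Another line of work, surveyed in \cite{CV}, estimates permuted monotone matrices in Frobenius norm. From it we borrow the idea of first ordering or selecting columns and then comparing partial rows \cite{MPW,PCV}.

Some of our tools come from hypothesis testing. Obtaining sharp constants from sparse product priors and their likelihood ratios is the method of Ingster and Suslina \cite{IS}. A dependence on $\delta$ of the form $\sqrt{n\log(1/\delta)}+\log(1/\delta)$ was established for identity testing by Diakonikolas, Gouleakis, Peebles and Price \cite{DGPP}. Bounding a many-hypothesis problem by binary tests against one reference law is standard in channel coding \cite{PPV}. Elimination in rounds with fresh samples is familiar from bandit problems \cite{EMM}.

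\section{Preliminaries and Problem Setup}

We work in the model of \cite[Definition 2.2]{CGMS}.

\begin{definition}
A matrix $\bP\in[0,1]^{n\times n}$ is SST if $\bP_{u,v}+\bP_{v,u}=1$ for all $u,v$, and $\bP_{u,l}\ge\bP_{v,l}$ for all $l$ whenever $u<v$.
\end{definition}

It follows that $\bP_{u,l}$ is nondecreasing in $l$, and that $\bP_{u,l}\ge1/2$ for $u\le l$.

\begin{definition}
An instance of \topk\ is a triple $S=(n,k,\bP)$ with $1\le k<n$ and $\bP$ an SST matrix. A hidden permutation $\pi$ of $[n]$ is drawn uniformly. An algorithm with $r$ samples sees $n$, $k$ and independent bits $X_{u,l,j}$ with mean $\bP_{\pi^{-1}(u),\pi^{-1}(l)}$, for $u,l\in[n]$ and $j\in[r]$. It fails unless it outputs $\{\pi(1),\dots,\pi(k)\}$.
\end{definition}

Throughout, $0<\delta\le1/4$. We write $L=\ln(1/\delta)$ and $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. Let $r_\delta(S,A)$ be the least positive integer such that $A$ fails on $S$ with probability at most $\delta$ whenever it has at least that many samples. Let $r_\delta(S)=\min_A r_\delta(S,A)$. We only consider instances for which this is finite.

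\begin{definition}
The optimal competitive ratio is
\[
\rho(n,k,\delta)=\inf_A\ \sup_{S=(n,k,\bP)}\frac{r_\delta(S,A)}{r_\delta(S)}.
\]
For $0<\eta<1/2$, an instance is \emph{$\eta$-well-behaved} if all entries of $\bP$ lie in $[\eta,1-\eta]$. We define $\rho_\eta(n,k,\delta)$ by restricting the supremum to such instances.
\end{definition}

\begin{remark}
If a sample contains only one comparison per unordered pair, then two such samples are equivalent to one of ours. This affects competitive ratios by at most a constant factor.
\end{remark}

In proofs we name items by their ranks. The \emph{top} items are $1,\dots,k$, and the rest are \emph{bottom} items. We write $r_0=r_\delta(S)$. The letters $c,C$ denote positive absolute constants. Running times count arithmetic operations and elementary functions at unit cost.

For $0<s<1$, the \emph{affinity} of two distributions is $B_s(\PP,\QQ)=\sum_x\PP(x)^{1-s}\QQ(x)^s$. We write $B_s(p,q)$ for Bernoulli distributions with means $p$ and $q$. Its basic properties are listed in Fact~\ref{fact:aff}. We measure the distance between two rows by
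\[
H(u,v)=\sum_{l=1}^n h(\bP_{u,l},\bP_{v,l}),\qquad
h(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .
\]
Note that $B_{1/2}=1-h/2$. Hence $h(p,q)$ and $H(u,v)$ do not decrease when their arguments move apart.

Both of our algorithms end with the following deterministic version of \cite[Lemma 7.1]{CGMS}.

\begin{lemma}\label{lem:select}
There is an algorithm that, given $a$ and a tournament on $m$ vertices, makes $O(m)$ edge queries and uses $O(m^2)$ further time. If some set of $a$ vertices beats all the other vertices, the algorithm returns that set.
\end{lemma}

\begin{proof}
Run an algorithm that selects the $a$ largest elements with $O(m)$ comparisons \cite{BFPRT}, and keep the digraph of queried edges. If the two vertices in a comparison are joined by a directed path, answer according to that path. Otherwise query the edge and add it. Each answer takes $O(m)$ time. The digraph stays acyclic, so the answers agree with each of its linear extensions. If the promised set exists, no edge enters it, so some linear extension puts it first.
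\end{proof}

\section{Main Results}

Our upper bound holds for all SST matrices (see Theorem~\ref{thm:alg}).

\begin{theorem}\label{thm:ub}
There is an algorithm $A$ for \topk\ that takes $\delta$ as input, runs in time $O(n^2r)$, and satisfies, on every instance $S$ with $n$ items,
\[
r_\delta(S,A)\le C\left(1+\sqrt{\frac{n}{\ln(1/\delta)}}\right)r_\delta(S).
\]
\end{theorem}

The matching lower bound holds for each $k$, and already for well-behaved instances (see Section~\ref{sec:hard}).

\begin{theorem}\label{thm:lb}
For all $1\le k<n$, $0<\delta\le1/4$ and $0<\eta<1/2$,
\[
\rho(n,k,\delta)\ge\rho_\eta(n,k,\delta)\ge c\left(1+\sqrt{\frac{n}{\ln(1/\delta)}}\right).
\]
\end{theorem}

At $\delta=1/4$ these results replace both bounds of \cite[Theorems 3.1 and 3.2]{CGMS} by $\Theta(\sqrt n)$. To state the leading constant, let
\[
\kappa=\min_{x>0}\frac{\sinh x}{x^2}=0.905\ldots
\]

\begin{theorem}\label{thm:sharp}
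Fix $0<\eta<1/2$ and $0<\delta\le1/4$. As $n\to\infty$, uniformly in $k$,
\[
\rho_\eta(n,k,\delta)=(1+o(1))\,\frac{\sqrt n}{\sqrt\kappa\;\Phi^{-1}(1-\delta)} .
\]
This ratio is attained by a deterministic algorithm that runs in time $O(n^2r)$ and does not know $\eta$ or $\delta$.
\end{theorem}

We do not determine the leading constant for unrestricted matrices.

\subsection{Main Techniques and Overview}

Section~\ref{sec:oracle} gives lower bounds for the oracle. For each top item $u$ and bottom item $v$, let $\beta_{uv}$ be the probability that the oracle outputs $v$ in place of $u$ and is otherwise correct. These probabilities sum to at most $\delta$, so they can serve as an error budget for a union bound. In Section~\ref{sec:well} we show that, on well-behaved instances, a sum of hyperbolic sines keeps essentially within this budget on every pair. This gives the upper bound in Theorem~\ref{thm:sharp}.

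Probabilities near $0$ or $1$ need a different approach. One expects $g$ bottom items near the boundary to cost the oracle a factor $\log g$. But suppose a top item occasionally beats certain opponents that the bottom items never beat. One such win identifies it, however large $g$ is. Lemma~\ref{lem:many} shows that columns of roughly this kind are the only way for the oracle to save the factor.

In Section~\ref{sec:general} we design two tests that cover both possibilities. The first uses only the two rows being compared. The second pools the rows of all remaining candidates to find opponents that are rarely beaten, where there is little noise. So the many candidates that make the union bound expensive also supply the data needed to pay for it.

In Section~\ref{sec:reduce} we use these tests in rounds, each of which shrinks the larger side of the boundary from $b$ items to at most $b^{0.95}$. The costs of the rounds form a geometric series, which proves Theorem~\ref{thm:ub}. Section~\ref{sec:hard} derives both lower bounds on the competitive ratio from one Gaussian testing problem.

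\section{Lower bounds on the sample complexity of top-$K$}\label{sec:oracle}

Fix an instance $S$ and an oracle that fails with probability at most $\delta$ using $r_0$ samples. By relabelling its input at random, we may assume that it has this guarantee for every fixed $\pi$. Let $\PP$ be the law of $r_0$ samples when $\pi$ is the identity. For $u\le k<v$, let $\PP^{uv}$ be the law when $\pi$ exchanges $u$ and $v$. Let $E_{uv}$ be the event that the oracle outputs $([k]\setminus\{u\})\cup\{v\}$, and put $\beta_{uv}=\PP(E_{uv})$. These events are disjoint, and
\begin{equation}\label{eq:budget}
\PP^{uv}(E_{uv})\ge1-\delta,\qquad \sum_{u\le k<v}\beta_{uv}\le\delta .
\end{equation}

We first consider the two items at the boundary. Their comparisons with each other can be arbitrarily informative, so we treat those separately.

\begin{lemma}\label{lem:two}
Let $p=\bP_{k,k+1}$. Then $r_0H(k,k+1)\ge L/80$ or $(4p(1-p))^{r_0}\le e^{-L/20}$.
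\end{lemma}

\begin{proof}
By \eqref{eq:budget} and Fact~\ref{fact:aff},
\[
B_{1/2}(\PP^{k,k+1},\PP)\le\sqrt{4\delta(1-\delta)}\le e^{-L/10}.
\]
The last step holds because $4\delta^{4/5}(1-\delta)$ increases on $(0,1/4]$ and is less than $1$ at $1/4$.

For $l\notin\{k,k+1\}$, the numbers $\bP_{k,l}$ and $\bP_{k+1,l}$ lie on the same side of $1/2$. Their affinity $1-h/2$ is thus at least $1/2$, and so at least $e^{-h}$. The exchange alters four entries for each such $l$, as well as the entries $(k,k+1)$ and $(k+1,k)$. Therefore
\[
B_{1/2}(\PP^{k,k+1},\PP)\ge(4p(1-p))^{r_0}\,e^{-4r_0H(k,k+1)} .
\]
One of the two factors must be at most $e^{-L/20}$.
\end{proof}

The next lemma takes many bottom items into account.

\begin{lemma}\label{lem:many}
Let $g$ be an integer with $k+2g\le n$ and $\ln g\ge2L$, and let $R\ge4$. Put $D=\{l:\bP_{k,l}>R\,\bP_{k+g,l}\}$. Then at least one of the following holds:
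\[
\text{(i)}\quad r_0H(k,k+2g)\ge\frac{\ln g}{800\ln R},
\qquad\qquad
\text{(ii)}\quad r_0\sum_{l\in D}\bP_{k,l}\ge\frac{L}{160}.
\]
\end{lemma}

\begin{proof}
If $\bP_{k,k+g}>3/4$, then $\bP_{k,l}>3/4$ and $\bP_{k+2g,l}\le1/2$ for $k+g\le l\le k+2g$. Then $H(k,k+2g)\ge g\,h(3/4,1/2)\ge g/16$, and (i) holds.

Now assume $\bP_{k,k+g}\le3/4$. Put
\[
s=L/\ln g\le1/2,\qquad p_l=\bP_{k,l},\qquad q_l=\bP_{k+g,l},\qquad b_l=B_s(p_l,q_l).
\]
We have $p_l\le3/4$ for $l\le k+g$, and $q_l\ge1/2$ for larger $l$. So $b_l\ge1-|p_l-q_l|\ge1/4$, which gives $b_l\ge e^{-4(1-b_l)}$.

Let $\QQ$ be obtained from $\PP$ by making item $k$ a copy of item $k+g$. That is, for $l\ne k$, the entries $(k,l)$ and $(l,k)$ get means $q_l$ and $1-q_l$. The events $E_{kv}$ are disjoint, so some $v$ with $k<v\le k+g$ has $\QQ(E_{kv})\le1/g$. By \eqref{eq:budget} and Fact~\ref{fact:aff},
\begin{equation}\label{eq:affup}
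B_s(\PP^{kv},\QQ)\le g^{-s}+\delta^{1-s}\le\delta+\sqrt\delta\le e^{-L/5}.
\end{equation}

We bound the same affinity from below, one entry at a time. For $l\notin\{k,v\}$, the entries $(k,l)$ and $(l,k)$ have affinity $B_s(\bP_{v,l},q_l)$, and the entries $(v,l)$ and $(l,v)$ have affinity $B_s(p_l,\bP_{v,l})$. Both are at least $b_l$, since $q_l\le\bP_{v,l}\le p_l$. The entries $(k,v)$ and $(v,k)$ have affinity
\[
B_s(1-p_v,q_v)=b_v+\bigl(p_v^{1-s}-(1-p_v)^{1-s}\bigr)\bigl((1-q_v)^s-q_v^s\bigr)\ge b_v,
\]
since $q_v\le1/2\le p_v$. All other entries have the same law under both measures. Hence $B_s(\PP^{kv},\QQ)\ge\prod_lb_l^{4r_0}$, and \eqref{eq:affup} gives
\begin{equation}\label{eq:sumb}
r_0\sum_l(1-b_l)\ge L/80 .
\end{equation}

Write $1-b_l=f(p_l,q_l)+f(1-p_l,1-q_l)$, where $f(x,y)=(1-s)x+sy-x^{1-s}y^s$. If $x>Ry$, then $f(x,y)\le x$. If $x\le Ry$, we claim that
\[
f(x,y)\le s\Bigl(x\ln\frac xy-x+y\Bigr)\le5s\ln R\,(\sqrt x-\sqrt y)^2 .
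\]
By continuity we may take $x,y>0$. The first inequality follows from $e^{-w}\ge1-w$ with $w=s\ln(x/y)$. For $x\le4y$, the bound $\ln(x/y)\le2(\sqrt{x/y}-1)$ shows that the bracket is at most $(1+2\sqrt{x/y})(\sqrt x-\sqrt y)^2$. For $4y<x\le Ry$, the bracket is at most $x\ln R\le4\ln R\,(\sqrt x-\sqrt y)^2$. This proves the claim. Summing over $l$,
\[
\sum_l(1-b_l)\le5s\ln R\cdot H(k,k+2g)+\sum_{l\in D}p_l .
\]
By \eqref{eq:sumb}, one of the two terms is at least $L/(160r_0)$.
\end{proof}

\section{Top-$K$ in the well-behaved regime}\label{sec:well}

This section proves the upper bound in Theorem~\ref{thm:sharp}. Let $\mu>0$ satisfy $\sinh(\mu^2)=\kappa\mu^4$, so that $\mu^2=1.915\ldots$, and let $T=3\sqrt{\ln n}$.

\subsection{The hyperbolic sine algorithm}

To compare $u$ with $v$, we arrange their data into $n-1$ \emph{coordinates}, each consisting of $2r$ i.i.d.\ variables in $\{-1,0,1\}$. For $i\notin\{u,v\}$, coordinate $i$ consists of $X_{u,i,j}-X_{v,i,j}$ and $X_{i,v,j}-X_{i,u,j}$ for $j\in[r]$. The last coordinate consists of $2X_{u,v,j}-1$ and $1-2X_{v,u,j}$. Let $M_i$ be the number of nonzero variables in coordinate $i$. Let $W_i$ be their sum divided by $\sqrt{M_i}$, with $W_i=0$ if $M_i=0$. Exchanging $u$ and $v$ negates every $W_i$.

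\begin{algorithm}[ht]
\caption{The hyperbolic sine algorithm $\A_{sinh}$}
\begin{algorithmic}[1]
\STATE Select $k$ items by Lemma~\ref{lem:select}, answering a query $\{u,v\}$ as follows.
\STATE If $\max_i|W_i|\ge T$, let $Z$ be a $W_i$ of largest absolute value. Otherwise let $Z=\sum_i\sinh(\mu W_i)$.
\STATE Declare $u$ the winner if $Z>0$, and $v$ if $Z<0$. Break all ties by a fixed rule.
\end{algorithmic}
\end{algorithm}

There are $O(n)$ queries, each taking time $O(nr)$.

\subsection{Comparison with the oracle}

Fix $\eta$, $\delta$ and $\eps>0$. Let $S$ be $\eta$-well-behaved, and suppose that
\begin{equation}\label{eq:rwell}
r\ge(1+\eps)\frac{\sqrt{n/\kappa}}{z}\,r_0 .
\end{equation}
In this subsection $n$ is large. Asymptotic notation may depend on $\eta,\delta,\eps$, but is uniform in everything else. In particular $r=\Omega(\sqrt n)$.

Fix $u\le k<v$. Let $x_i$ and $y_i$ be the probabilities of $1$ and $-1$ in coordinate $i$. Then $x_i\ge y_i>0$ and $x_i+y_i\ge\eta$. Put
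\[
b_i=\frac{x_i-y_i}{x_i+y_i},\qquad e_i=(x_i+y_i)b_i^2,\qquad \zeta=\Bigl(2r_0\sum_ie_i\Bigr)^{1/2} .
\]
Call the pair \emph{flat} if $2re_i\le9T^2$ for all $i$. For a flat pair, $\max_ib_i=o(1)$.

\begin{lemma}\label{lem:beta}
For a flat pair, $\zeta\ge1/3$ and $\beta_{uv}\ge\frac13e^{-3\zeta^2}$. Moreover $\beta_{uv}\ge\Phi(z-2\zeta)-o(1)$, uniformly for $\zeta$ in any bounded interval.
\end{lemma}

\begin{proof}
Form the coordinates from the oracle's $r_0$ samples. The log-likelihood ratio $\cL=\ln(d\PP/d\PP^{uv})$ is the sum of all their variables, with weight $\ln(x_i/y_i)=(2+o(1))b_i$ on coordinate $i$. Under $\PP$ it has mean $(2+o(1))\zeta^2$ and variance $(4+o(1))\zeta^2$. Under $\PP^{uv}$, the variable $-\cL$ has this same law. Data processing for the Kullback--Leibler divergence, applied to $E_{uv}$, gives
\[
(2+o(1))\zeta^2=\mathrm{KL}(\PP^{uv}\|\PP)\ge\tfrac34\ln(1/\beta_{uv})-\ln2 .
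\]
Since $\beta_{uv}\le1/4$, the first two claims follow.

The summands of $\cL$ are independent and of size $o(1)$, so the Berry--Esseen theorem applies. Fix $z'<z$. The event $\{\cL\le-2\zeta^2+2\zeta z'\}$ has probability $\Phi(z')+o(1)<1-\delta$ under $\PP^{uv}$, and probability $\Phi(z'-2\zeta)+o(1)$ under $\PP$. By \eqref{eq:budget} and the Neyman--Pearson lemma, $\beta_{uv}$ is at least the latter. Now let $z'$ tend to $z$.
\end{proof}

\begin{lemma}\label{lem:sinh}
Let $\alpha_{uv}$ be the probability that the comparison rule of $\A_{sinh}$ prefers $v$ to $u$. If the pair is not flat, then $\alpha_{uv}=O(n^{-3})$. If it is flat, then
\[
\alpha_{uv}\le e^{-\zeta^4/(2z^2)}+O(n^{-3})
\qquad\text{and}\qquad
\alpha_{uv}\le\Phi\bigl(-(1+\eps/2)\zeta^2/z\bigr)+o(1).
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $|M_i-2r(x_i+y_i)|\le r^{2/3}$ for all $i$, except with probability $O(n^{-3})$. Condition on such values of the $M_i$. The $W_i$ are then independent, and $W_i$ is a normalized sum of $M_i$ independent signs with mean $b_i$. Its mean $\theta_i=b_i\sqrt{M_i}\ge0$ satisfies $\theta_i^2=(1+o(1))2re_i$, and
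\begin{equation}\label{eq:Wtail}
\Pr[|W_i-\theta_i|\ge T]\le2n^{-9/2}.
\end{equation}
If the pair is not flat, some $\theta_i$ is at least $2T$. With probability $1-O(n^{-3})$, that $W_i$ exceeds $T$ and all the others exceed $-T$, so the answer is correct.

If the pair is flat, all $\theta_i\le4T$. Let $U_i=\sinh(\mu W_i)\one[|W_i|\le5T]$ and $U=\sum_iU_i$, and note that $|U_i|\le n^{o(1)}$. By \eqref{eq:Wtail}, the error probability is at most $\Pr[U\le0]+O(n^{-3})$.

For fixed $s>0$, put $w=b_i\tanh(s/\sqrt{M_i})$. Then
\[
\E e^{\pm sW_i}=\cosh(s/\sqrt{M_i})^{M_i}\,(1-w^2)^{M_i/2}\,e^{\pm M_i\operatorname{artanh}w}.
\]
The first two factors do not depend on the sign, and their product is $(1+o(1))e^{s^2/2}$. Also $M_i\operatorname{artanh}w=(1+o(1))s\theta_i$. Let $\sigma^2=(e^{2\mu^2}-1)/2=e^{\mu^2}\kappa\mu^4$. Taking $s=\mu$ and using $\sinh x\ge\kappa x^2$, we get
\[
\E\sinh(\mu W_i)\ge(1-o(1))\,e^{\mu^2/2}\kappa\mu^2\theta_i^2=(1-o(1))\,\sigma\sqrt\kappa\,\theta_i^2 .
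\]
Taking also $s=2\mu$ shows that $\var[\sinh(\mu W_i)]=\sigma^2+o(1)$ whenever $\theta_i\le n^{-1/20}$. Taking $s=4\mu$ shows that the fourth moment is always at most $n^{o(1)}$. By \eqref{eq:Wtail} and Cauchy--Schwarz, the truncation therefore changes each of the first two moments by at most $n^{-2}$.

Let $Q=\sum_i\theta_i^2=(1+o(1))(r/r_0)\zeta^2$. By Lemma~\ref{lem:beta}, $Q=\Omega(\sqrt n)$. At most $n^{1/10}Q$ coordinates have $\theta_i>n^{-1/20}$. Hence
\[
\E U\ge(1-o(1))\sigma\sqrt\kappa\,Q,\qquad \var[U]=(1+o(1))\sigma^2n+O(n^{1/5}Q).
\]
If $Q>n^{0.7}$, Bernstein's inequality gives $\Pr[U\le0]\le n^{-3}$. Otherwise $\var[U]=(1+o(1))\sigma^2n$. Put $y=Q\sqrt{\kappa/n}$. Then $\Pr[U\le0]$ is at most $e^{-(1-o(1))y^2/2}$ by Bernstein's inequality, and at most $\Phi(-(1-o(1))y)+o(1)$ by the Berry--Esseen theorem. Finally, \eqref{eq:rwell} gives $y\ge(1+\eps-o(1))\zeta^2/z$.
\end{proof}

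The two lemmas fit together through the inequality $\zeta^2/z\ge2\zeta-z$.

\begin{theorem}\label{thm:well}
For all sufficiently large $n$, if $S$ is $\eta$-well-behaved and \eqref{eq:rwell} holds, then $\A_{sinh}$ fails with probability at most $\delta$.
\end{theorem}

\begin{proof}
Choose a constant $\zeta_1$ such that $e^{-\zeta^4/(2z^2)}\le\frac16e^{-3\zeta^2}$ for $\zeta\ge\zeta_1$. A flat pair with $\zeta\ge\zeta_1$ then has $\alpha_{uv}\le\beta_{uv}/2+O(n^{-3})$, and so does a pair that is not flat. A flat pair with $1/3\le\zeta\le\zeta_1$ has
\[
\alpha_{uv}\le\Phi\Bigl(z-2\zeta-\frac{\eps}{18z}\Bigr)+o(1)\le\beta_{uv}-\gamma
\]
for a constant $\gamma\in(0,1/2)$, because $\Phi'$ is bounded away from zero on bounded intervals. In every case $\alpha_{uv}\le(1-\gamma)\beta_{uv}+O(n^{-3})$. By \eqref{eq:budget},
\[
\sum_{u\le k<v}\alpha_{uv}\le(1-\gamma)\delta+O(1/n)\le\delta .
\]
If none of these comparisons is wrong, Lemma~\ref{lem:select} returns the top items.
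\end{proof}

\section{Domination in the general regime}\label{sec:general}

We now allow arbitrary SST matrices. We give two tests, each of which may \emph{certify $u$ over $v$} or stay silent. A \emph{batch} is a set of $t$ samples, and $N_{u,l}\sim\Bin(t,\bP_{u,l})$ is the number of ones in entry $(u,l)$ of the batch.

\subsection{The full test}

For $0<\lambda\le1$ define
\[
\phi_\lambda(w)=\frac{\operatorname{sign}(w)}{64}(1+w^2)\min\{1,\lambda(1+|w|)\},\qquad
\Psi_\lambda(x)=x\min\{1,\lambda(1+\sqrt x)\},
\]
and let $\Gamma(x)=\sqrt x-\sqrt{t-x}$. All three functions are nondecreasing, $\phi_\lambda$ is odd, and $\Psi_\lambda(x)\ge\lambda x$.

\begin{lemma}\label{lem:mgf}
Let $p\ge q$, let $X\sim\Bin(t,p)$ and $Y\sim\Bin(t,q)$ be independent, and let $W=\Gamma(X)-\Gamma(Y)$. Then
\[
\E e^{-\phi_\lambda(W)}\le\exp\bigl(C\lambda^2-c\,\Psi_\lambda(t\,h(p,q))\bigr).
\]
\end{lemma}

\begin{proof}
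Write $\phi=\phi_\lambda$ and $x=t\,h(p,q)$. Let $\theta=\Gamma(tp)-\Gamma(tq)$, so that $\theta\ge\sqrt x$, and let $\Delta=|W-\theta|$. Fact~\ref{fact:sqrt}, applied to $X$, $t-X$, $Y$ and $t-Y$, gives $\Pr[\Delta\ge y]\le8e^{-y^2/16}$. We will use two estimates for $y\ge0$. The first comes from integrating this tail, and the second from the definition of $\phi$:
\begin{equation}\label{eq:two}
\E\bigl[e^{\Delta^2/32}\one[\Delta>y]\bigr]\le16e^{-y^2/32},\qquad
\phi(y)^je^{\phi(y)}\le C\lambda^je^{y^2/32}\quad(j=1,2).
\end{equation}
Let $\theta_0$ be a large absolute constant.

\textbf{Case 1:} $\theta>\theta_0$. Let $a=\phi(\theta/2)$. If $W\ge\theta/2$, then $e^{-\phi(W)}\le e^{-a}$. Otherwise $\Delta>\theta/2$ and $W\ge-\Delta$, so
\[
e^{-\phi(W)}-e^{-a}\le e^{\phi(\Delta)}-e^{-\phi(\Delta)}\le2\phi(\Delta)e^{\phi(\Delta)}.
\]
By \eqref{eq:two}, $\E e^{-\phi(W)}\le e^{-a}+C\lambda e^{-\theta^2/128}$. Since $\lambda/64\le a\le1/64+\theta^2/256$, we also have
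\[
e^{-a/2}-e^{-a}\ge\tfrac a2e^{-a}\ge c\lambda e^{-\theta^2/256}.
\]
For $\theta_0$ large enough, it follows that $\E e^{-\phi(W)}\le e^{-a/2}$. This suffices, because $a\ge\Psi_\lambda(\theta^2)/512\ge\Psi_\lambda(x)/512$.

\textbf{Case 2:} $\theta\le\theta_0$. Let $f(w)=\Pr[W=w]$. For $i>j$, the outcome $(X,Y)=(i,j)$ is at least as likely as $(j,i)$. Hence $f(w)\ge f(-w)$ for $w>0$, and $\sum_{w>0}(f(w)-f(-w))$ is the total variation distance between the laws of $(X,Y)$ and $(Y,X)$. By Fact~\ref{fact:aff}, this distance is at least $1-(1-h(p,q)/2)^{2t}\ge1-e^{-x}$. Now
\[
\E e^{-\phi(W)}=1-\sum_{w>0}(f(w)-f(-w))(1-e^{-\phi(w)})+\sum_{w>0}f(-w)(e^{\phi(w)}+e^{-\phi(w)}-2).
\]
Since $\phi(w)\ge\lambda/64$ for $w>0$, the first sum is at least $\lambda(1-e^{-x})/128$. This is at least $c\Psi_\lambda(x)$, as $x\le\theta_0^2$. When $W<0$ we have $|W|\le\Delta$, so the second sum is at most $\E[\phi(\Delta)^2e^{\phi(\Delta)}]\le C\lambda^2$ by \eqref{eq:two}.
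\end{proof}

With $c,C$ as in the statement of Lemma~\ref{lem:mgf}, set $C_1=C+1$ and $C_2=2C_1/c$. The \emph{full test at level $\ell>0$} uses one batch and $\lambda=\min\{1,\sqrt{\ell/n}\}$. It certifies $u$ over $v$ if
\[
Z_{uv}=\sum_{l=1}^n\phi_\lambda\bigl(\Gamma(N_{u,l})-\Gamma(N_{v,l})\bigr)\ge C_1\ell .
\]

\begin{lemma}\label{lem:full}
Let $u<v$. The full test certifies $v$ over $u$ with probability at most $e^{-\ell}$. It certifies $u$ over $v$ with probability at least $1-e^{-\ell}$ if
\[
\sum_l\Psi_\lambda\bigl(t\,h(\bP_{u,l},\bP_{v,l})\bigr)\ge C_2\ell,
\]
and in particular if $\lambda tH(u,v)\ge C_2\ell$.
\end{lemma}

\begin{proof}
The columns are independent and $n\lambda^2\le\ell$. So $\E e^{-Z_{uv}}\le e^{C\ell}$ always, and $\E e^{-Z_{uv}}\le e^{(C-2C_1)\ell}$ under the displayed condition. Apply Markov's inequality, noting that $Z_{vu}=-Z_{uv}$.
\end{proof}

\subsection{The prefix test}

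This test compares two members of a set $V$ of items. It has parameters $\ell>0$ and $0<\tau\le1/2$, and we require $\nu=\sqrt{\ell/(n\tau)}\le1/2$. It uses two batches of $t$ samples, with counts $N'$ and $N$.

\begin{algorithm}[ht]
\caption{The prefix test for $u,v\in V$}
\begin{algorithmic}[1]
\STATE For each column $l$, let $Y_l=|\{w\in V:N'_{w,l}>0\}|$. Sort the columns by increasing $Y_l$.
\STATE Let $\sigma_l=\one[N_{u,l}>0]-\one[N_{v,l}>0]$.
\STATE Certify $u$ over $v$ if $\prod_{l\in J}(1+\nu\sigma_l)\ge e^\ell$ for some prefix $J$ of the sorted list.
\end{algorithmic}
\end{algorithm}

Let $\omega_{w,l}=\Pr[N_{w,l}>0]=1-(1-\bP_{w,l})^t$. This is nonincreasing in $w$ and nondecreasing in $l$.

\begin{lemma}\label{lem:prefix}
Let $u<v$ belong to $V$. The prefix test certifies $v$ over $u$ with probability at most $e^{-\ell}$. It certifies $u$ over $v$ with probability at least $1-e^{-\ell}$ if there are a set $F$ of columns and an integer $g\ge1$ such that:
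\begin{enumerate}
\item at least $g$ items $w\in V$ with $w\le v$ satisfy $\omega_{w,l}\le\tau$ for all $l\in F$;
\item $\exp(-g^2\tau^2/(2|V|))\le\tau$;
\item $\nu\sum_{l\in F}(\omega_{u,l}-\omega_{v,l})\ge32\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $N'$, the factors $1-\nu\sigma_l$ are independent and positive, with means at most $1$. Their prefix products form a supermartingale, so Ville's inequality gives the first claim.

For the second, call a column $l'$ \emph{noisy} if $\omega_{v,l'}>2\tau$. Let $l\in F$ and let $l'$ be noisy. Each item $w$ in condition 1 has $\omega_{w,l}\le\tau$ and $\omega_{w,l'}>2\tau$. This forces $l<l'$, and hence $\omega_{w,l}\le\omega_{w,l'}$ for all other items too. Therefore $\E Y_{l'}\ge\E Y_l+g\tau$.

Let $y=\max_{l\in F}\E Y_l+g\tau/2$, and consider the prefix $J=\{l:Y_l\le y\}$. By Hoeffding's inequality and condition 2, each column of $F$ lies in $J$ with probability at least $1-\tau\ge1/2$, and each noisy column lies in $J$ with probability at most $\tau$.

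Since $y$ is not random, the variables $\xi_l=\one[l\in J]\sigma_l$ are independent. They satisfy
\[
\E\xi_l=\Pr[l\in J](\omega_{u,l}-\omega_{v,l})\ge0,\qquad
\Pr[\xi_l=-1]\le\Pr[l\in J]\,\omega_{v,l}\le2\tau .
\]
Consequently
\[
\E\frac1{1+\nu\xi_l}=1-\frac{\nu}{1+\nu}\E\xi_l+\frac{2\nu^2}{1-\nu^2}\Pr[\xi_l=-1]
\le\exp\Bigl(-\frac\nu2\E\xi_l+6\nu^2\tau\Bigr).
\]
By condition 3 and $n\nu^2\tau=\ell$, the product of these expectations is at most $e^{-8\ell+6\ell}$. Markov's inequality gives $\Pr[\prod_l(1+\nu\xi_l)<e^\ell]\le e^{-\ell}$.
\end{proof}

\subsection{Combining the two tests}

Let $C_0$ be a large absolute constant and let $M=\delta^{-C_0}$. For an integer $b$ with $M\le b\le n$, set
\begin{equation}\label{eq:param}
g=\lceil b^{0.9}\rceil,\qquad \Lambda=\frac{\ln g}{L},\qquad \ell=4\ln g,\qquad \tau=\Lambda^{-10}.
\end{equation}
We have $b\ge4^{C_0}$ and $0.9\,C_0\le\Lambda\le\ln b$. So, by the choice of $C_0$, we may assume that $b$ and $\Lambda$ exceed any given absolute constants. In particular,
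\begin{equation}\label{eq:large}
\lambda=\sqrt{\ell/n},\qquad \nu=\lambda\Lambda^5\le\tfrac12,\qquad 4g\le b^{0.95}\le b/2,\qquad e^{-g^2\tau^2/(4b)}\le\tau .
\end{equation}

\begin{theorem}\label{thm:cert}
Let $V$ consist of $b\ge M$ bottom items $v_1<\dots<v_b$ and at most $b$ top items. Run both tests with the parameters \eqref{eq:param} and with batches of size $t\ge\Lambda^{1/4}r_0/\lambda$. Let $u\in V$ be a top item and let $v=v_j$ with $j\ge2g$. With probability at least $1-e^{-\ell}$, at least one test certifies $u$ over $v$.
\end{theorem}

\begin{proof}
Note that $v_i\ge k+i$ for all $i$. Apply Lemma~\ref{lem:many} with $R=\Lambda^{13}$. If (i) holds, then
\[
\lambda tH(u,v)\ge\Lambda^{1/4}r_0H(k,k+2g)\ge\frac{c\Lambda^{1/4}}{\ln\Lambda}\,\ell\ge C_2\ell,
\]
and Lemma~\ref{lem:full} applies.

If (ii) holds, put $a_l=t\bP_{k,l}$. Then $\lambda\sum_{l\in D}a_l\ge\Lambda^{1/4}L/160\ge8L=2\ell/\Lambda$. Let $F=\{l\in D:a_l\le\Lambda^3\}$. One of two cases occurs.

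\textbf{Case 1:} $\lambda\sum_{l\in D\setminus F}a_l\ge\ell/\Lambda$. For $l\in D$ we have $t\,h(\bP_{u,l},\bP_{v,l})\ge t\,h(\bP_{k,l},\bP_{k+g,l})\ge a_l/4$. For $l\in D\setminus F$ we also have $\Psi_\lambda(a_l/4)\ge\lambda\Lambda^{3/2}a_l/8$, because $\lambda\Lambda^{3/2}\le1$. The sum in Lemma~\ref{lem:full} is thus at least $\Lambda^{1/2}\ell/8\ge C_2\ell$, and that lemma applies again.

\textbf{Case 2:} $\lambda\sum_{l\in F}a_l\ge\ell/\Lambda$. We check the conditions of Lemma~\ref{lem:prefix}. For $l\in F$ and $w\ge k+g$,
\[
\omega_{w,l}\le t\bP_{k+g,l}\le a_l\Lambda^{-13}\le\tau,\qquad
\omega_{u,l}\ge1-e^{-a_l}\ge\frac{a_l}{1+a_l}\ge\frac{a_l}{2\Lambda^3}.
\]
So the items $v_g,\dots,v_{2g}$ give condition 1. Condition 2 follows from \eqref{eq:large} and $|V|\le2b$. Finally,
\[
\nu\sum_{l\in F}(\omega_{u,l}-\omega_{v,l})\ge\lambda\Lambda^5\sum_{l\in F}\frac{a_l}{4\Lambda^3}\ge\frac{\Lambda\ell}4\ge32\ell. \qedhere
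\]
\end{proof}

\section{Reducing top-$K$ to domination in rounds}\label{sec:reduce}

Algorithm~\ref{alg:elim} keeps a set $V$ of undecided items, of which $a$ remain to be accepted and $b$ remain to be rejected. It uses the following symmetry. Complementing every bit gives the \emph{mirror} instance, in which the order is reversed and $k$ becomes $n-k$. The mirror instance is SST and has the same $r_0$.

\begin{algorithm}[ht]
\caption{The elimination algorithm $\A_{elim}$}\label{alg:elim}
\begin{algorithmic}[1]
\STATE If $r<\sqrt{n/L}$, output any $k$ items. Otherwise set $V=[n]$, $a=k$, $b=n-k$.
\WHILE{$\max\{a,b\}\ge M$}
\STATE If $a>b$, run this round on the mirror instance, exchanging the roles of $a$ and $b$ and of accepting and rejecting.
\STATE Set the parameters by \eqref{eq:param}. Take two fresh batches of $t=\lfloor r\Lambda^{-1/4}\rfloor$ samples.
\STATE For each $u\in V$, draw $\lceil b^{1/4}\rceil$ items of $V$ independently and uniformly. The \emph{score} of $u$ is the fraction of them over which at least one test certifies $u$.
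\STATE Reject the $b-4g$ items of lowest score, remove them from $V$, and set $b=4g$.
\ENDWHILE
\STATE Take a fresh batch of $t=\lceil r/2\rceil$ samples and set $\ell=\ln(4M^2/\delta)$.
\STATE Define a tournament on $V$. If the full test certifies one of $u,v$ over the other, that item wins. Otherwise $u$ beats $v$ if $N_{u,v}>N_{v,u}$, with ties broken by label.
\STATE Accept $a$ items of $V$ using Lemma~\ref{lem:select}. Output all accepted items.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Suppose $r\ge r_0\sqrt{n/L}$. Consider a round that starts with exactly $a$ top items and $b\ge a$ bottom items in $V$. Given the earlier rounds, it rejects a top item with probability at most $1/b$.
\end{lemma}

\begin{proof}
Since $\ell=4\Lambda L$, we have $r\Lambda^{-1/4}\ge2\Lambda^{1/4}r_0/\lambda\ge2$. So $t\ge\Lambda^{1/4}r_0/\lambda$. The batches are independent of $V$. By Lemmas~\ref{lem:full} and~\ref{lem:prefix} and Theorem~\ref{thm:cert}, the following statements hold for all pairs in $V$, except with probability $3|V|^2e^{-\ell}\le12b^{-1.6}$:
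\begin{itemize}
\item no item is certified over itself or over a better item;
\item every top item is certified over every $v_j$ with $j\ge2g$.
\end{itemize}
Fix batches for which they hold. The expected score of a top item is at least $(b-2g)/|V|$. For $j>4g$, the expected score of $v_j$ is less than $(b-4g)/|V|$. By Hoeffding's inequality, all scores are within $g/|V|$ of their expectations, except with probability $4b\exp(-b^{0.05}/2)$. In that case at least $b-4g$ items score strictly below every top item, so no top item is rejected. For large $b$ the two error probabilities sum to at most $1/b$.
\end{proof}

\begin{theorem}\label{thm:alg}
The algorithm $\A_{elim}$ uses at most $r$ samples and runs in time $O(n^2r)$. There is an absolute constant $C_3$ such that it fails with probability at most $\delta$ whenever $r\ge C_3(1+\sqrt{n/L})\,r_0$.
\end{theorem}

\begin{proof}
\emph{Samples.} The sequence of pairs $(a,b)$ does not depend on the data. Call $\max\{a,b\}$ the size of a round. List the rejecting rounds from last to first, starting at index $0$. By \eqref{eq:large}, the size of round $j$ is at least $2^jM$, and its logarithm is at least $0.95^{-j}C_0L$. The same holds for the accepting rounds. For $C_0$ large enough,
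\[
\sum_{\text{rounds}}\Lambda^{-1/4}\le2(0.9\,C_0)^{-1/4}\sum_{j\ge0}0.95^{j/4}\le\frac14,
\qquad
\sum_{\text{rounds}}\frac1{\text{size}}\le\frac4M\le\frac\delta2 .
\]
So the rounds use at most $r/2$ samples, which leaves enough for the last batch.

\emph{Correctness.} By Lemma~\ref{lem:round} and the second sum, all rounds are correct except with probability $\delta/2$. Condition on an outcome in which they are. Then $V$ contains exactly $a<M$ top items and $b<M$ bottom items. In the last stage,
\[
L\le\ell\le(2C_0+2)L,\qquad \lambda\ge\frac1{1+\sqrt{n/L}},\qquad t\ge\lambda t\ge\frac{C_3r_0}2 .
\]
Take $C_3$ large in terms of $C_0$ and $C_2$. Fix a top item $u$ and a bottom item $v$ in $V$, and apply Lemma~\ref{lem:two}.

If $r_0H(k,k+1)\ge L/80$, then $\lambda tH(u,v)\ge C_3L/160\ge C_2\ell$. The full test then certifies $u$ over $v$ except with probability $e^{-\ell}$.

Otherwise $(4p(1-p))^{r_0}\le e^{-L/20}$, where $p=\bP_{k,k+1}$. The variable $N_{u,v}+t-N_{v,u}$ has law $\Bin(2t,\bP_{u,v})$, and $\bP_{u,v}\ge p\ge1/2$. By the Chernoff bound,
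\[
\Pr[N_{u,v}\le N_{v,u}]\le(4p(1-p))^t\le e^{-C_3L/40}\le e^{-\ell}.
\]
Also, the full test certifies $v$ over $u$ with probability at most $e^{-\ell}$.

In both cases $v$ beats $u$ with probability at most $2e^{-\ell}$. So every top item in $V$ beats every bottom item in $V$, except with probability $2M^2e^{-\ell}=\delta/2$. Lemma~\ref{lem:select} then finds the remaining top items.

\emph{Time.} Computing the counts and column orders of all batches takes time $O(n^2r)$. After that, each test takes time $O(n)$. The last stage runs $O(n)$ tests. A round of size $b$ runs $O(b^{5/4})$ tests, and the sizes fall geometrically, so the rounds take time $O(n^{9/4})$. If any round is run, then $L\le\ln n$ and $r\ge\sqrt{n/L}\ge n^{1/4}$. The total is therefore $O(n^2r)$.
\end{proof}

This proves Theorem~\ref{thm:ub}.

\section{Hardness of top-$K$}\label{sec:hard}

As in \cite[Section 8]{CGMS}, rows $k$ and $k+1$ of our hard instances differ on a sparse random set of columns. We let the perturbation tend to zero with $n$ fixed. The limit is a Gaussian problem that can be analyzed without logarithmic losses.

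\subsection{A hard distribution for Gaussian domination}

Let $G_1,\dots,G_d$ be independent standard normal variables. In this section $\mu>0$ and $0<\gamma\le1/2$ are free parameters. Put
\[
R_l^\pm=e^{\pm\mu G_l-\mu^2/2},\qquad F^\pm=\prod_{l=1}^d(1-\gamma+\gamma R_l^\pm),\qquad
\cE(d,\gamma,\mu)=\tfrac12\E\min\{F^+,F^-\}.
\]
This is the Bayes error for guessing a uniform sign, when each coordinate is independently shifted by $\mu$ times that sign with probability $\gamma$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item If $d\ge L$ and $\gamma=\frac1{10}\sqrt{L/d}$, then $\cE(d,\gamma,1)>4\delta/3$.
\item For fixed $y,\mu>0$, we have $\liminf_{d\to\infty}\cE(d,y/\sqrt d,\mu)\ge\Phi\bigl(-y\sqrt{\sinh(\mu^2)}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the identity $\E(R_l^+-R_l^-)^2=4\sinh(\mu^2)$.

For part 1, the factors $f^\pm=1-\gamma+\gamma R_1^\pm$ have mean $1$ and are at least $1/2$. So
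\[
1-\E\sqrt{f^+f^-}=\tfrac12\E\bigl(\sqrt{f^+}-\sqrt{f^-}\bigr)^2\le\tfrac14\E(f^+-f^-)^2=\gamma^2\sinh1,
\]
and $\E\sqrt{f^+f^-}\ge e^{-2\gamma^2}$. By Cauchy--Schwarz,
\[
4\cE(1-\cE)=\E\min\{F^+,F^-\}\cdot\E\max\{F^+,F^-\}\ge\bigl(\E\sqrt{F^+F^-}\bigr)^2\ge e^{-4\gamma^2d}=\delta^{1/25}.
\]
If $\cE\le4\delta/3$, the left side is at most $\min\{8/9,16\delta/3\}$. This is a contradiction, since $\delta^{1/25}>8/9$ for $\delta\ge1/8$, and $\delta^{1/25}>16\delta/3$ for $\delta\le1/8$.

For part 2, the $R_l^\pm$ have all moments, so a Taylor expansion gives
\[
\ln F^\pm=\gamma\sum_l(R_l^\pm-1)-\frac{\gamma^2}2\sum_l(R_l^\pm-1)^2+o(1)
\]
in probability. Hence $(\ln F^+,\ln F^-)$ converges in law to $(U^+-s/2,\,U^--s/2)$. Here $(U^+,U^-)$ is a centered Gaussian pair with a common variance $s$, and $\var[U^+-U^-]=4x^2$ for $x=y\sqrt{\sinh(\mu^2)}$. By Fatou's lemma and symmetry,
\[
\liminf_{d\to\infty}\cE\ge\E\bigl[e^{U^+-s/2}\one[U^+<U^-]\bigr].
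\]
After tilting by $e^{U^+-s/2}$, the difference $U^+-U^-$ is normal with mean $2x^2$ and variance $4x^2$. The right side therefore equals $\Phi(-x)$.
\end{proof}

\subsection{Embedding the distribution in top-$K$}

\begin{lemma}\label{lem:embed}
Let $d=n-2\ge1$ and $m>0$. If $\cE(d,\gamma,\mu)>\delta+\Pr[\Bin(d,\gamma)<m]$, then $\rho_\eta(n,k,\delta)\ge\mu^2m/z^2$ for all $k$ and $\eta$.
\end{lemma}

\begin{proof}
\emph{The instances.} Let $s_u=u$ for $u\le k$ and $s_u=u-1$ for $u>k$. Let $\alpha=(1/2-\eta)/n$ and $\bP^0_{u,v}=1/2+\alpha(s_v-s_u)$. Write $p_l=\bP^0_{k,l}$ and $\sigma_l=\sqrt{p_l(1-p_l)}$. For $J\subseteq[n]\setminus\{k,k+1\}$ and $0<\eps<\alpha$, define the instance $S_J$ by setting
\[
\bP_{k,l}=1-\bP_{l,k}=p_l+\eps\sigma_l,\qquad \bP_{k+1,l}=1-\bP_{l,k+1}=p_l-\eps\sigma_l\qquad(l\in J),
\]
and keeping all other entries of $\bP^0$. Row $k$ dominates row $k+1$. Any other two rows of $\bP^0$ differ by at least $\alpha$ in each column, and no entry has moved by more than $\alpha/2$. So $\bP$ is SST, and its entries lie in $[\eta,1-\eta]$. We let $\eps\to0$ with all other parameters fixed.

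\emph{An arbitrary algorithm.} Give an algorithm $A$ exactly $r=\lfloor\mu^2/(4\eps^2)\rfloor$ samples. Put each column in $J$ independently with probability $\gamma$. Reveal to $A$ the labels of all ranks other than $k$ and $k+1$. After renaming, it must decide whether $\pi$ is the identity or exchanges $k$ and $k+1$, and these are equally likely.

For $l\notin\{k,k+1\}$, let $\chi_{l,1},\dots,\chi_{l,4r}$ be the variables
\[
\frac{X_{k,l,j}-p_l}{\sigma_l},\quad\frac{1-X_{l,k,j}-p_l}{\sigma_l},\quad
\frac{p_l-X_{k+1,l,j}}{\sigma_l},\quad\frac{p_l-1+X_{l,k+1,j}}{\sigma_l}\qquad(j\in[r]).
\]
Under $\bP^0$ they are independent and bounded, with mean $0$ and variance $1$. Relative to $\bP^0$, the two hypotheses have likelihood ratios
\[
\prod_l\Bigl(1-\gamma+\gamma\prod_{i=1}^{4r}(1\pm\eps\chi_{l,i})\Bigr).
\]
Since $4r\eps^2\to\mu^2$, the sum $\eps\sum_i\chi_{l,i}$ converges in law to $\mu G_l$, and $\eps^2\sum_i\chi_{l,i}^2\to\mu^2$ in probability. So the pair of likelihood ratios converges in law to $(F^+,F^-)$. By Fatou's lemma, the failure probability of $A$, averaged over $J$, is at least $\cE(d,\gamma,\mu)-o(1)$. For small $\eps$, the hypothesis of the lemma then yields a set $J$ with $|J|\ge m$ on which $A$ fails with probability greater than $\delta$. Thus $r_\delta(S_J,A)>r$.

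\emph{The oracle.} Fix $z'>z$, and give an algorithm that knows $S_J$ exactly $r'=\lceil z'^2/(4\eps^2m)\rceil$ samples; it ignores any further ones. The row sums of $\bP^0$ are distinct, apart from rows $k$ and $k+1$. Since $r'\to\infty$, sorting by the number of wins identifies the labels of all other ranks with probability $1-o(1)$. The algorithm orders the two remaining items by the sign of $\sum_{l\in J}\sum_{i\le4r'}\chi_{l,i}$. Each term has variance $1+o(1)$, and has mean $\eps$ or $-\eps$ according to the true order. By the central limit theorem, the failure probability is at most
\[
\Phi\bigl(-\eps\sqrt{4r'|J|}\bigr)+o(1)\le\Phi(-z')+o(1)<\delta .
\]
This is uniform over the finitely many sets $J$ with $|J|\ge m$. Hence $r_\delta(S_J)\le r'$.

Finally, $r/r'\to\mu^2m/z'^2$, and $z'$ may be taken arbitrarily close to $z$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
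Let $d=n-2$. The ratio is always at least $1$, which settles the case $d<160^2L$. Otherwise take $\mu=1$, $\gamma=\frac1{10}\sqrt{L/d}$ and $m=\gamma d/2$. By the Chernoff bound,
\[
\Pr[\Bin(d,\gamma)<m]\le e^{-\gamma d/8}\le\delta^2\le\delta/4 .
\]
By Lemma~\ref{lem:gauss}, the hypothesis of Lemma~\ref{lem:embed} holds. Since $\delta=\Phi(-z)\le e^{-z^2/2}$, we have $z^2\le2L$. Therefore $\rho_\eta(n,k,\delta)\ge m/z^2\ge\frac1{40}\sqrt{d/L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound is Theorem~\ref{thm:well}. For the lower bound, let $d=n-2$ and choose $\mu$ with $\sinh(\mu^2)=\kappa\mu^4$. Fix $0<y'<y<z/(\sqrt\kappa\,\mu^2)$, and take $\gamma=y/\sqrt d$ and $m=y'\sqrt d$. By Lemma~\ref{lem:gauss}, $\liminf\cE(d,\gamma,\mu)>\Phi(-z)=\delta$, while $\Pr[\Bin(d,\gamma)<m]\to0$. So for all large $n$ and every $k$, Lemma~\ref{lem:embed} gives $\rho_\eta(n,k,\delta)\ge\mu^2y'\sqrt d/z^2$. Letting $y'$ tend to $z/(\sqrt\kappa\,\mu^2)$ completes the proof.
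\end{proof}

\appendix
\section{Probability Preliminaries}

This appendix states the standard facts used above in the forms we need.

\begin{fact}\label{fact:aff}
Let $0<s<1$.
\begin{enumerate}
\item $B_s$ is multiplicative over product distributions.
\item $B_s(\PP,\QQ)\le B_s(\PP(E),\QQ(E))$ for every event $E$, which may also depend on independent randomness.
\item $1-B_s(\PP,\QQ)$ is at most the total variation distance between $\PP$ and $\QQ$.
\item $B_s(p,q)=B_s(1-p,1-q)$, and $B_s(p,q)\le B_s(p',q')$ whenever $q\le q'\le p'\le p$.
\end{enumerate}
\end{fact}

\begin{proof}
Part 1 is immediate, part 2 is H\"older's inequality, and part 3 follows from $x^{1-s}y^s\ge\min\{x,y\}$. For part 4, note that $B_s(p,q)$ is concave in each argument and takes its maximum value $1$ at $p=q$.
\end{proof}

\begin{fact}\label{fact:sqrt}
If $X$ is binomial with mean $a$, then $\Pr[|\sqrt X-\sqrt a|\ge y]\le2e^{-y^2}$ for all $y\ge0$.
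\end{fact}

\begin{proof}
The case $a=0$ is trivial. Otherwise, by the Chernoff bound, the upper tail at $x\ge a$ and the lower tail at $0\le x\le a$ are each at most $\exp(-(x\ln(x/a)-x+a))$. The inequality $\ln(x/a)\ge2(1-\sqrt{a/x})$ gives $x\ln(x/a)-x+a\ge(\sqrt x-\sqrt a)^2$.
\end{proof}

\begin{fact}[Hoeffding]
If $U$ is a sum of $m$ independent variables in $[0,1]$, then for $y\ge0$ each of $\Pr[U\ge\E U+y]$ and $\Pr[U\le\E U-y]$ is at most $e^{-2y^2/m}$.
\end{fact}

\begin{fact}[Bernstein, Berry--Esseen]
Let $U$ be a sum of independent variables in $[-B,B]$, with $\var[U]=\sigma^2>0$. If $\E U\ge y>0$, then $\Pr[U\le0]\le\exp(-y^2/(2\sigma^2+2By))$. Also, $|\Pr[U\le\E U+x\sigma]-\Phi(x)|\le2B/\sigma$ for all $x$.
\end{fact}

\begin{fact}[Ville]
A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.
\end{fact}

\end{document}
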